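# A Randomized Large-Update Interior-Point Algorithm for Semidefinite Optimization with $O(n^{1/6}\log(n/\epsilon))$ Iterations When $m=O(n)$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Bai and Ma gave the bound $O(n\log(n/\epsilon))$ on the number of Newton iterations of a large-update method for semidefinite optimization (SDO) with $m$ constraints on matrices of order $n$. We present a randomized large-update method that starts from the same strictly feasible points. With $\bar m=\max\{m,n\}$, it needs $O(\bar m^{1/3}n^{-1/6}\log(n/\epsilon))$ iterations. Each step is computed by an exponential-weights procedure that samples the constraints. In exact real arithmetic, with the matrix multiplication exponents used by Song and Zhang (2026), the amortized expected cost of an iteration is $\bar m n^{2+o(1)}$. For $m=O(n)$ the total is $n^{19/6+o(1)}\log(n/\epsilon)$, whereas the best previous exponent for dense problems with $m=\Theta(n)$ is $13/4$. The exponent for dense problems improves for every $m=n^a$ with $11/12<a<2$.

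**Key words:** *semidefinite optimization, interior-point methods, large-update methods, matrix exponential, random sampling*

**Mathematics Subject Classification:** *90C22, 90C51, 68W20*

## 1 Introduction

Large-update interior-point methods (IPMs) for semidefinite optimization reduce the barrier parameter by a constant factor and then take inner iterations to return to a neighborhood of the central path. Zhang, Bai and Ma [21] built such a method on the kernel function $\psi(t)=e^t+e^{1/t}-2e$ and gave the iteration bound $O(n\log(n/\epsilon))$. Other kernel functions give $O(\sqrt n\log n\log(n/\epsilon))$, see [3, 17]. Li and Terlaky [12], extending Ai and Zhang [1], reached $O(\sqrt n\log(n/\epsilon))$ in a wide neighborhood.

Every iteration of these methods reads all the data. For dense problems with $m=\Theta(n)$, a method with $\sqrt n$ such iterations needs at least $n^{7/2}$ operations. Jiang et al. [8] attained this exponent. Improvements for large and for small $m$ appear in [7] and [18]. Song and Zhang [19] then lowered the exponent to $13/4$. They group short Newton steps into about $n^{1/4}$ epochs and sample the constraint matrices within each epoch. Theirs is the closest earlier work, and it contains the best running times for dense problems that we know.

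In this paper we obtain, for $m=O(n)$, a large-update method with $O(n^{1/6}\log(n/\epsilon))$ iterations of amortized expected cost $n^{3+o(1)}$. We assume a starting point as in [21], exact real arithmetic, and the multiplication exponents used in [19]. Our iteration is not a single Newton step. It contains many sampled substeps, all of which are included in the stated cost.

Two ideas give the improvement. First, a step may contain large positive semidefinite terms, provided that the remainder is small in spectral norm. Second, the sampling error in the constraints need not be small in the Newton norm. It is enough that a primal correction of small spectral norm removes it. We show that this holds once a few directions are treated exactly.

Several tools come from earlier work.

- Entry sampling between full passes over the data is used in [19]. Jiang, Kyng and Zöcklein [9] compute long steps for linear optimization by a first-order method with a fixed projection.
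- The separate treatment of small eigenvalues follows [1, 12]. Low-rank maintenance of the scaling follows [8], with a dyadic schedule as in [11].
- Our inner procedure uses matrix multiplicative weights [2], truncation as in [14], an auxiliary sequence as in [15], and sampling of differences as in [5].
- Removing a random subspace before sampling is an idea of [13]. Reducing leverage by reweighting appears in [6].

Section 2 collects the preliminaries. Section 3 presents and analyzes the algorithm. Section 4 compares the bounds, and Section 5 concludes. No result of [21] is used in the proofs.

We write $\mathbf S^n$ for the symmetric matrices of order $n\ge2$, $I$ for the identity, and $A\bullet B=\mathbf{Tr}(A^TB)$. The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Scalar functions, including $x_+=\max\{x,0\}$, act on symmetric matrices through their eigenvalues. We put $\bar m=\max\{m,n\}$. The symbol $O^*$ hides a factor $n^\varsigma$ for an arbitrarily small fixed $\varsigma>0$. For an integer $k\ge1$, we let $k'$ be $k$ minus the largest power of two dividing $k$.

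## 2 Preliminaries

### 2.1 The central path and the scaling

Consider the pair

$$\min\{C\bullet X:\ A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},\qquad \max\Big\{b^Ty:\ \sum_iy_iA_i+S=C,\ S\succeq0\Big\},$$

where the $A_i\in\mathbf S^n$ are linearly independent. A feasible triple is *strictly feasible* if $X,S\succ0$. Its duality gap is $X\bullet S$, and it lies on the central path if $XS=\mu I$ for some $\mu>0$.

The Nesterov–Todd scaling [16] is the matrix $W\succ0$ with $WSW=X$. If $DD^T=W$, then

$$V:=\mu^{-1/2}D^{-1}XD^{-T}=\mu^{-1/2}D^TSD, \tag{2.1}$$

and $V^2$ has the eigenvalues of $XS/\mu$.

For $A,B\succ0$ let $\operatorname{dist}(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|$. This metric is invariant under congruence and inversion, and the distance between two geodesics is a convex function of the parameter [4, Section 6.1]. Since $W$ is the geodesic midpoint of $X$ and $S^{-1}$, the scalings of two pairs satisfy

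$$\operatorname{dist}(W,W^+)\le\tfrac12\operatorname{dist}(X,X^+)+\tfrac12\operatorname{dist}(S,S^+). \tag{2.2}$$

### 2.2 Special matrix functions

For $B\in\mathbf S^n$ define

$$\Phi(B)=\log\mathbf{Tr}(e^B+e^{-B}),\qquad \Theta^\pm(B)=e^{-\Phi(B)}e^{\pm B},\qquad\Theta=\operatorname{diag}(\Theta^+,\Theta^-).$$

Then $\Phi(B)\ge\|B\|_2$, $\Phi(B)\ge\Phi(0)=\log 2n$, $\mathbf{Tr}\,\Theta=1$ and $\Theta^+\bullet\Theta^-\le1/(4n)$.

**Lemma 2.1.** *If $F\in\mathbf S^n$, $\|F\|_2\le1$ and $\Theta^\pm=\Theta^\pm(B)$, then*

$$\tfrac12\|\Theta(B+F)-\Theta(B)\|_*^2\le\Phi(B+F)-\Phi(B)-(\Theta^+-\Theta^-)\bullet F\le(\Theta^++\Theta^-)\bullet F^2 .$$

*Proof.* The middle expression is the relative entropy of $\Theta(B)$ with respect to $\Theta(B+F)$, so the left inequality is the quantum Pinsker inequality. The right one follows from the Golden–Thompson inequality $\mathbf{Tr}\,e^{B+F}\le\mathbf{Tr}(e^Be^F)$, from $e^{\pm F}\preceq I\pm F+F^2$, and from $\log(1+x)\le x$. □

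### 2.3 Random matrices

**Lemma 2.2** (Theorem 6.6.1 in [20]). *Let $M$ be a sum of independent centered matrices $M_i\in\mathbf S^n$ with $\lambda_{\max}(M_i)\le\beta$ and $\mathbf EM^2\preceq vI$. Then, for $x\ge0$,*

$$\Pr(\lambda_{\max}(M)\ge x)\le n\exp\Big(\frac{-x^2/2}{v+\beta x/3}\Big).$$

*If $\|M_i\|_2\le\beta$, then also $\mathbf E\|M\|_2\le\sqrt{2v\log2n}+\frac13\beta\log2n$.*

**Lemma 2.3.** *Let $U\in\mathbf S^n$, and let $\Omega$ be a standard Gaussian $n\times6$ matrix. From $U\Omega$ and $3n$ sampled entries of $U$ one can form $\hat U\in\mathbf S^n$ with $\mathbf E\hat U=U$ and $\mathbf E\hat U^2\preceq2\|U\|^2I$.*

*Proof.* If $U\Omega=0$, return $0$. Otherwise let $r_j$ and $\hat r_j$ be the norms of row $j$ of $U$ and of $U\Omega$, and put $p_j=\hat r_j^2/\sum_l\hat r_l^2$. Draw $j$ with probability $p_j$ and $l$ uniformly, and set

$$M=\frac{nU_{jl}}{p_j+p_l}(e_je_l^T+e_le_j^T).$$

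Almost surely $\mathbf E(M\mid\Omega)=U$, and $\mathbf E(M^2\mid\Omega)$ is diagonal. Its $j$-th entry is zero if $r_j=0$ and at most $nr_j^2/p_j$ otherwise.

The ratio $\hat r_j^2/r_j^2$ is chi-square with six degrees of freedom. Its second moment is $48$, and the second moment of its reciprocal is $1/8$. The Cauchy–Schwarz and Minkowski inequalities give $\mathbf E(r_j^2/p_j)\le\sqrt6\|U\|^2$. The mean $\hat U$ of $3n$ conditionally independent copies of $M$ therefore satisfies $\mathbf E\hat U^2\preceq U^2+\|U\|^2I$. □

### 2.4 The cost model

We count exact real operations, including square roots, comparisons, and uniform or Gaussian samples. A spectral decomposition of order $n$ is charged $O(n^3)$.

Let $\mathcal T(p,q,r)$ bound the cost of a matrix product with dimensions $p,q,r$, in any order. Let $\omega(a,b,c)$ be the exponent of $\mathcal T(n^a,n^b,n^c)$. This function is symmetric and convex. With $\omega=\omega(1,1,1)$, inversion of order $n$ costs $O^*(n^\omega)$. Define

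$$c(r)=(\bar m/n)\,\mathcal T(n^2,n,r)+\mathcal T(\bar m,\bar m,nr),\qquad 1\le r\le n .$$

Note that $c(r)\ge\bar mn^2\ge n^3$.

A *frame* consists of a nonsingular matrix $G$, the matrices $\bar A_i=G^TA_iG$, their Gram matrix $H$, and $H^{-1}$. We write $\mathcal A\Delta=(\bar A_i\bullet\Delta)_i$, so that $\mathcal A^*z=\sum_iz_i\bar A_i$ and $H=\mathcal A\mathcal A^*$. Computing a frame from $G$ costs $O^*(c(n))$.

**Lemma 2.4.** *Let a frame be given, and let $M=I+Q\Lambda Q^T$, where $Q$ has $r$ orthonormal columns and $\Lambda$ is diagonal. In $O^*(c(r))$ operations one can compute all $\bar A_iQ$, all $M\bar A_iM$, and the Gram matrix of the latter in the form $H+F_1F_2^T$, where $F_1,F_2$ have $nr$ columns. Any nonsingular matrix of this form with $O^*(nr)$ columns can be inverted at the same cost.*

*Proof.* Stack the $\bar A_i$ into an $mn\times n$ matrix. Multiplying it on the right by $Q$, $M$ or $M^2$ costs $O(c(r))$. Transposing the blocks gives the products on the left. If $M^2=I+Q\Lambda_2Q^T$, then

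$$(M\bar A_iM)\bullet(M\bar A_jM)=H_{ij}+(\bar A_iQ\Lambda_2)\bullet\big((I+M^2)\bar A_jQ\big),$$

which gives $F_1$ and $F_2$. For the inverse, use the Woodbury formula if there are fewer than $m$ columns, and invert directly otherwise. □

## 3 Algorithm and Analysis

The algorithm has a parameter $K\in[1,n]$ and a small absolute constant $\delta>0$. In error terms such as $O(\delta^2\rho)$ the implied constant does not depend on $\delta$. We fix $\delta$ so small that the finitely many comparisons below hold. In iteration and operation counts it is treated as a constant. Put

$$\rho=\delta^3\sqrt K,\qquad\kappa=\delta^4K=\rho^2/\delta^2 .$$

Each inner iteration uses a frame with

$$\|\log(G^{-1}WG^{-T})\|_2\le\delta^2. \tag{3.1}$$

Let $T=(G^{-1}WG^{-T})^{1/2}$, so that $\|T^{\pm1}-I\|_2\le\delta^2$. Define $V$ by (2.1) with $D=GT$, and set

$$g=\mathbf{Tr}V^2=X\bullet S/\mu,\qquad R=(I-V)_+ .$$

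We maintain the invariant

$$\|R\|_2\le\delta^3,\qquad\|R\|\le\delta\rho. \tag{3.2}$$

An inner iteration is taken when $g>100n$. In that case put

$$t=\rho/\sqrt g,\qquad P=R+t(I-V),\qquad P_X=TPT,\qquad P_S=T^{-1}PT^{-1}.$$

Here $t\le\delta^3$. Also $\|I-V\|^2\le g$, because $V\succeq I/2$. Consequently

$$V+P\succeq I,\quad \|P\|\le(1+\delta)\rho,\quad P_X,P_S\preceq3\delta^3I,\quad\|P_X-P_S\|=O(\delta^2\rho). \tag{3.3}$$

**Definition 3.1.** A *step* consists of $z\in\mathbf R^m$ and $Y,Z,U,N\in\mathbf S^n$ such that $Y,Z\succeq0$, $\mathbf{Tr}(Y+Z)=\kappa$, and

$$D_X:=P_X+Y+U+N\in\ker\mathcal A,\qquad D_S:=P_S+Z-U=\mathcal A^*z. \tag{3.4}$$

It is *admissible* if $\|N\|_2\le\delta^4$, $\|N\|\le\delta^2\rho$, and

$$\mathcal E:=\kappa\|U\|_2+\tfrac12\|U\|^2-P_S\bullet Y-P_X\bullet Z\le\tfrac32\rho^2 .$$

By (3.3), every step satisfies

$$P_S\bullet Y+P_X\bullet Z\le3\delta\rho^2. \tag{3.5}$$

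> **Input:** $\epsilon>0$, a fixed $\theta\in(0,1)$, $K\in[1,n]$, and a strictly feasible $(X,y,S)$.
>
> $\mu:=\lambda_{\min}(XS)$;
> **while** $X\bullet S>\epsilon$ **do**
> &emsp; $\mu:=(1-\theta)\mu$;
> &emsp; **while** $X\bullet S>100n\mu$ **do**
> &emsp;&emsp; obtain a frame satisfying (3.1) by Lemma 3.6;
> &emsp;&emsp; repeat the trial in Figure 2 until it returns an admissible step;
> &emsp;&emsp; $X:=X+\sqrt\mu\,GD_XG^T$; $\ y:=y-\sqrt\mu\,z$; $\ S:=S+\sqrt\mu\sum_iz_iA_i$.

Figure 1: The large-update algorithm.

Initially $R=0$, and a $\mu$-update cannot increase either norm of $R$. So (3.2) has to be checked only after inner iterations.

### 3.1 The effect of an admissible step

**Lemma 3.2.** *Assume (3.1), (3.2) and $g>100n$. After an admissible step the new triple is strictly feasible and satisfies (3.2). Moreover,*

$$\sqrt{g^+}\le\sqrt g-\rho/8,\qquad\operatorname{dist}(W,W^+)\le\sqrt K .$$

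*Proof.* The linear constraints are preserved by (3.4). Admissibility and (3.5) give $\|U\|_2\le2\delta^2$ and $\|U\|\le2\rho$. In the scaling (2.1) of the old point, the new matrices are

$$\tilde X=V+P+\tilde Y+U_X,\qquad\tilde S=V+P+\tilde Z-U_S,$$

where $\tilde Y=T^{-1}YT^{-1}$, $\tilde Z=TZT$, $U_X=T^{-1}(U+N)T^{-1}$ and $U_S=TUT$. Both $U_X$ and $U_S$ have spectral norm $O(\delta^2)$ and Frobenius norm $O(\rho)$, and

$$\|U_X-U_S\|_2=O(\delta^4),\qquad\|U_X-U_S\|=O(\delta^2\rho).$$

*Centrality.* By (3.3), $\tilde X\succeq I+U_X\succ0$ and $\tilde S\succeq I-U_S\succ0$. Hence the ordered eigenvalues of $\tilde X\tilde S$ are at least those of

$$(I+U_X)^{1/2}(I-U_S)(I+U_X)^{1/2}=I-U_X^2+(I+U_X)^{1/2}(U_X-U_S)(I+U_X)^{1/2}.$$

This matrix differs from $I$ by $O(\delta^4)$ in spectral norm and by $O(\delta^2\rho)$ in Frobenius norm. Since $(1-v)_+\le(1-v^2)_+$ for $v\ge0$, the invariant (3.2) follows.

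*Gap.* As $D_X\bullet D_S=0$, we have

$$g^+=g+V\bullet(2P+\tilde Y+\tilde Z+U_X-U_S).$$

From $\mathbf{Tr}V\le\sqrt{ng}\le g/10$ we get $V\bullet P\le(\delta-\frac9{10})\rho\sqrt g$. Admissibility gives $-P\bullet(\tilde Y+\tilde Z)\le\frac32\rho^2$. Since $tV=R+tI-P$,

$$tV\bullet(\tilde Y+\tilde Z)\le\tfrac32\rho^2+O(\delta^3\kappa)=\big(\tfrac32+O(\delta)\big)\rho^2 .$$

Thus $g^+\le g-(\frac3{10}-O(\delta))\rho\sqrt g\le g-\frac14\rho\sqrt g$, which implies the first inequality.

*Movement.* Let $M=V+P+U_X\succeq I/2$. The matrix $V^{-1/2}(M-V)V^{-1/2}$ has spectral norm $O(\delta^2)$ and Frobenius norm $O(\rho)$, so $\operatorname{dist}(V,M)=O(\rho)$. Since $\log^2(1+x)\le x$ for $x\ge0$,

$$\operatorname{dist}(M,\tilde X)^2\le\mathbf{Tr}(M^{-1}\tilde Y)=O(\kappa).$$

Hence $\operatorname{dist}(V,\tilde X)=O(\delta^2\sqrt K)$. The same argument applies to $\tilde S$, and (2.2) completes the proof. □

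### 3.2 Sampling the constraints

The next lemma evaluates $\mathcal A\Delta$ at a cost linear in $\|\Delta\|$. The error has the form allowed in Definition 3.1.

**Lemma 3.3.** *Let a frame and $\zeta\in(0,1)$ with $1/\zeta=O^*(1)$ be given. There is a randomized preprocessing of cost $O^*(c(K)+Kn^\omega+K\bar m^2)$ with the following properties.*

1. *A query $\Delta\in\mathbf S^n$ with $\|\Delta\|\le K$ is answered in $O^*(n^\omega+\bar m^2(1+\|\Delta\|))$ operations by a vector $\operatorname{Est}(\Delta)=\mathcal A(\Delta+N)$. The error $N\in\mathbf S^n$ is not formed.*
2. *Any linear combination of the errors of $J$ queries can be formed in $O^*(\bar mn^2+Jn^2)$ operations.*
3. *With probability at least $1/2$ the preprocessing is good, in the sense that every query satisfies, conditionally on all earlier events,*
$$\mathbf E\|N\|_2\le\zeta,\qquad\mathbf E\|N\|^2\le\zeta^2K .$$

*Proof.* We build one structure for each power of two $d\in[1,2K]$. A query uses the smallest such $d$ with $d\ge\|\Delta\|$. Fix $d$, and let $L=\lceil\log_22n\rceil$.

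*Step 1: removing directions.* We construct orthogonal projectors $I=\Pi_0\succeq\Pi_1\succeq\dots\succeq\Pi_L$. Given $\Pi_0,\dots,\Pi_l$, define

$$\mathcal A_l\Delta=\mathcal A(\Pi_l\Delta\Pi_l),\qquad H_l=\sum_{j=0}^l4^{j-l}\mathcal A_j\mathcal A_j^*,\qquad\Sigma_l=\mathbf E(\mathcal A_l^*\xi)^2,$$

where $\xi$ is a centered Gaussian vector with covariance $H_l^{-1}$. Here $H_l\succeq4^{-l}H\succ0$ and $\mathbf{Tr}\,\Sigma_l=\mathbf{Tr}(H_l^{-1}\mathcal A_l\mathcal A_l^*)\le m$.

Draw $q$ independent copies $x_1,\dots,x_q$ of $x=(\mathcal A_l^*\xi)u$, where $u\in\mathbf R^n$ is an independent standard Gaussian vector. They lie in the range of $\Pi_l$. Let $\Pi_{l+1}$ project onto their orthogonal complement in that range. We claim that

$$\Pi_{l+1}\Sigma_l\Pi_{l+1}\preceq(m/d)I \tag{3.6}$$

with probability at least $1-ne^{-q/(74d)}$.

To see this, put $\tilde x=(\Sigma_l+\frac mdI)^{-1/2}x$. Since $\mathbf Exx^T=\Sigma_l$, we have $\mathbf E\tilde x\tilde x^T\preceq I$ and $\mathbf E\|\tilde x\|^2\le d$. Every linear functional $f$ of $\tilde x$ is bilinear in two independent Gaussian vectors, so $\mathbf Ef^4\le9(\mathbf Ef^2)^2$. By the Cauchy–Schwarz inequality, $\mathbf E\|\tilde x\|^2(w^T\tilde x)^2\le9d$ for every unit vector $w$.

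Apply Lemma 2.2 to the matrices $\mathbf E\tilde x\tilde x^T-\tilde x_i\tilde x_i^T$, with $\beta=1$, $v=9dq$ and threshold $q/2$. With the stated probability,

$$\Sigma_l-\frac1q\sum_ix_ix_i^T\preceq\frac12\Big(\Sigma_l+\frac mdI\Big).$$

Multiplying by $\Pi_{l+1}$ on both sides gives (3.6). We take $q=\lceil c_0d\log2n\rceil$ with a large absolute constant $c_0$. Then (3.6) holds for all $l$ and $d$ with probability at least $1/2$. This is the good event.

*Step 2: a right inverse.* Define

$$\mathcal B=\sum_{l=0}^L4^{l-L}\mathcal A_l^*H_L^{-1}.$$

Since $\mathcal A\mathcal A_l^*=\mathcal A_l\mathcal A_l^*$, the product $\mathcal A\mathcal B$ is the identity. From $\mathcal A_l\mathcal A_l^*\preceq H_l\preceq4^{L-l}H_L$ we obtain

$$\|\mathcal Bh\|\le\sum_{l=0}^L2^{l-L}(h^TH_L^{-1}h)^{1/2}\le2(h^TH_L^{-1}h)^{1/2}. \tag{3.7}$$

In particular $\|\mathcal B\mathcal A_LM\|\le2\|M\|$ for every $M\in\mathbf S^n$.

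Now assume the good event. Let $h$ be random with $\mathbf Ehh^T\preceq vH_L$, and put $\xi=H_L^{-1}h$. Then $\mathbf E\xi\xi^T\preceq v4^{L-l}H_l^{-1}$ for every $l$. The matrix $\mathbf E(\mathcal A_l^*\xi)^2$ is a linear and monotone function of $\mathbf E\xi\xi^T$. Hence $\mathbf E(\mathcal A_0^*\xi)^2\preceq v4^LmI$, and for $l\ge1$, by (3.6),

$$\mathbf E(\mathcal A_l^*\xi)^2\preceq\Pi_l\,\mathbf E(\mathcal A_{l-1}^*\xi)^2\,\Pi_l\preceq v4^{L-l+1}\frac mdI .$$

The quantity $\|\mathbf EM^2\|_2^{1/2}=\max_{\|w\|=1}(\mathbf E\|Mw\|^2)^{1/2}$ satisfies the triangle inequality. Since $4^L\ge d$,

$$\|\mathbf E(\mathcal Bh)^2\|_2^{1/2}\le2^{-L}\sqrt{vm}+\sum_{l=1}^L2^{l-L+1}\sqrt{vm/d}\le5\sqrt{vm/d}. \tag{3.8}$$

*Step 3: queries.* The query $0$ is answered exactly. Otherwise expand $\Delta=\sum_a\Delta_aE_a$ in the standard orthonormal basis of $\mathbf S^n$. Draw $a$ with probability

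$$p_a=\frac{\Delta_a^2}{2\|\Delta\|^2}+\frac1{n(n+1)},$$

and set $M=\Delta_aE_a/p_a$. Then $\mathbf EM=\Delta$. Since $p_a\ge|\Delta_a|/(n\|\Delta\|)$, we have $\|M\|\le nd$. Since $\Delta_a^2/p_a\le2d^2$, the vector $h=\mathcal A_LM$ satisfies $\mathbf Ehh^T\preceq2d^2H_L$.

Let $\hat\Delta$ be the mean of $s=\lceil200\,\bar md\,\zeta^{-2}\log2n\rceil$ independent copies of $M$. Return

$$\operatorname{Est}(\Delta)=(\mathcal A-\mathcal A_L)\Delta+\mathcal A_L\hat\Delta=\mathcal A(\Delta+N),\qquad N=\mathcal B\mathcal A_L(\hat\Delta-\Delta).$$

The matrix $N$ is a sum of $s$ independent centered matrices of spectral norm at most $4nd/s$. On the good event, (3.8) gives $\mathbf EN^2\preceq(50md/s)I$. Lemma 2.2 then gives $\mathbf E\|N\|_2\le\zeta/\sqrt2+\zeta^2/150\le\zeta$. By (3.7), $\mathbf E\|N\|^2\le8md^2/s\le\zeta^2K$. The good event does not depend on $\Delta$, and each query uses fresh samples. So these bounds also hold for adaptive queries.

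*Step 4: costs.* Each $I-\Pi_l$ has rank $O^*(d)$, and $H_l$ is a positive multiple of $H$ plus a product with $O^*(nd)$ columns. Lemma 2.4 therefore provides $H_l^{-1}$ and the matrices $\Pi_l\bar A_i\Pi_l$ in $O^*(c(K))$ operations.

A Gaussian vector in Step 1 is generated as $\xi=H_l^{-1}\mathcal A(\sum_{j\le l}2^{j-l}\Pi_j\Gamma_j\Pi_j)$, with independent standard Gaussian elements $\Gamma_j$ of $\mathbf S^n$. The $q$ applications of $\mathcal A$ form one matrix product, and so do the products of all $\bar A_i$ with the $q$ vectors $\Pi_lu$. Both cost $O^*(c(K))$. The remaining work is $O^*(n^3+Kn^\omega+K\bar m^2)$.

For a query, write $I-\Pi_L=QQ^T$ with orthonormal columns. The $i$-th component of $(\mathcal A-\mathcal A_L)\Delta$ is $(\bar A_iQ)\bullet((I+\Pi_L)\Delta Q)$, so this vector costs $O^*(n^\omega+mnd)$. The sampled part costs $O^*(n^2+ms)$. This proves part 1. For part 2, combine the matrices $\hat\Delta-\Delta$ separately for each $d$ and apply $\mathcal B\mathcal A_L$ once. □

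### 3.3 Computation of the step

Set

$$J=\lceil K\log2n\rceil,\quad\eta=\delta/\kappa,\quad\ell=\lceil\log_22J\rceil,\quad\zeta=\delta^6/\ell,\quad\phi(x)=\frac x{1+x^2},$$

and let $p$ be the least power of two with $p\ge J^3$.

> Run the preprocessing of Lemma 3.3.
> Draw independent standard Gaussian $n\times6$ matrices $\Omega_0,\dots,\Omega_{J-1}$ and compute all $\bar A_i\Omega_k$.
> $B_0:=0$;
> **for** $k=0,\dots,J-1$ **do**
> &emsp; let $(Y_k,Z_k)$ be the multiple of $\big((I+B_k/p)^p,(I-B_k/p)^p\big)$ with total trace $\kappa$;
> &emsp; $\Xi_k:=Y_k+Z_k$; abort if $\sum_{j<k}\|\Xi_{j+1}-\Xi_j\|>J\sqrt K$;
> &emsp; if $k=0$, $h_0:=\mathcal A(P_X+P_S+\Xi_0)$; otherwise $h_k:=h_{k'}+\operatorname{Est}(\Xi_k-\Xi_{k'})$;
> &emsp; $z_k:=H^{-1}h_k$;
> &emsp; apply Lemma 2.3 with $\Omega_k$ to $U_k:=P_S+Z_k-\mathcal A^*z_k$, without forming $U_k$;
> &emsp; $B_{k+1}:=B_k+\phi(\eta\hat U_k)$;
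> **return** the means $z,Y,Z,U,N$ of $z_k,Y_k,Z_k,U_k,N_k$.

Figure 2: One trial.

Here $N_0=0$, and $N_k$ is $N_{k'}$ plus the error of the $k$-th query. Thus

$$h_k=\mathcal A(P_X+P_S+Y_k+Z_k+N_k).$$

It follows that $(z_k,Y_k,Z_k,U_k,N_k)$ satisfies (3.4), so the returned mean is a step. All queries are allowed, since their norms are at most $2\kappa\le K$.

**Lemma 3.4.** *Assume (3.1), (3.2) and $g>100n$. A trial returns an admissible step with probability at least $1/8$.*

*Proof.* Condition on a good preprocessing, and ignore the abort rule for now. Each $N_k$ is a sum of at most $\ell$ query errors. Hence

$$\mathbf E\|N_k\|_2\le\delta^6,\qquad\mathbf E\|N_k\|^2\le\delta^6\rho^2. \tag{3.9}$$

In particular, $\sigma:=J^{-1}\sum_k\mathbf E\|U_k\|^2$ is finite.

Write $\Theta_k^\pm=\Theta^\pm(B_k)$. As $|\phi|\le1/2$, every eigenvalue $x$ of $\pm B_k$ satisfies $|x|\le J/2$. Therefore $|p\log(1+x/p)-x|\le x^2/p\le1/(4K)$. So $Y_k$ and $Z_k$ commute with $\kappa\Theta_k^+$ and $\kappa\Theta_k^-$, and corresponding eigenvalues agree up to factors $1+O(1/K)$. This gives

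$$\|Y_k-\kappa\Theta_k^+\|_*+\|Z_k-\kappa\Theta_k^-\|_*=O(\delta\rho),\qquad Y_k\bullet Z_k=O(\kappa^2/n)=O(\delta^2\rho^2). \tag{3.10}$$

*The spectral norm of $U$.* Let $F_k=\phi(\eta\hat U_k)$. Let $\mathbf E_k$ denote expectation conditional on everything used up to the definition of $U_k$. These data are independent of $\Omega_k$. Since $|\phi(x)|\le|x|$ and $|\phi(x)-x|\le x^2/2$, Lemma 2.3 gives

$$\mathbf E_kF_k^2\preceq2\eta^2\|U_k\|^2I,\qquad\|\mathbf E_kF_k-\eta U_k\|_2\le\eta^2\|U_k\|^2. \tag{3.11}$$

Summing the right inequality of Lemma 2.1 along $B_0,\dots,B_J$, we get

$$\mathbf E\|B_J\|_2\le\log2n+\eta\sum_k\mathbf E\,(\Theta_k^+-\Theta_k^-)\bullet U_k+3\eta^2J\sigma .$$

Apply the same inequality to the partial sums of $F_k-\mathbf E_kF_k$. These increments are conditionally centered and have spectral norm at most one, so

$$\mathbf E\Big\|\sum_k(F_k-\mathbf E_kF_k)\Big\|_2\le\log2n+2\eta^2J\sigma .$$

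Now $\eta JU=B_J-\sum_k(F_k-\mathbf E_kF_k)-\sum_k(\mathbf E_kF_k-\eta U_k)$. Take spectral norms and multiply by $\kappa/(\eta J)$. Using $\kappa\eta=\delta$, $\kappa\log(2n)/(\eta J)\le\delta\rho^2$ and (3.10), we obtain

$$\kappa\,\mathbf E\|U\|_2\le\frac1J\sum_k\mathbf E\,(Y_k-Z_k)\bullet U_k+O(\delta)(\rho^2+\sigma). \tag{3.12}$$

*Orthogonality.* For each $k$, the two matrices in (3.4) are orthogonal. Since $P_X\bullet P_S=\|P\|^2$, expanding their product gives

$$\begin{aligned}&(Y_k-Z_k)\bullet U_k+\|U_k\|^2-P_S\bullet Y_k-P_X\bullet Z_k\\&\qquad=\|P\|^2+Y_k\bullet Z_k+(P_S-P_X-N_k)\bullet U_k+N_k\bullet(P_S+Z_k).\end{aligned}$$

The third term on the right is at most $\frac14\|U_k\|^2+\|P_S-P_X-N_k\|^2$. The fourth is at most $2\rho\|N_k\|+\kappa\|N_k\|_2$. These bounds need no independence between $N_k$ and the other matrices. By (3.3), (3.9) and (3.10), the right side has expectation at most $(1+O(\delta))\rho^2+\frac14\mathbf E\|U_k\|^2$. Averaging over $k$ and using (3.12) gives

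$$\mathbf E\big(\kappa\|U\|_2-P_S\bullet Y-P_X\bullet Z\big)+\tfrac12\sigma\le(1+O(\delta))\rho^2 .$$

Since $\mathbf E\|U\|^2\le\sigma$, we conclude that $\mathbf E\,\mathcal E\le(1+O(\delta))\rho^2$. By (3.5), also $\sigma\le3\rho^2$.

*Probabilities.* By (3.5), $\mathcal E+3\delta\rho^2\ge0$. Markov's inequality gives $\Pr(\mathcal E>\frac32\rho^2)\le\frac23+O(\delta)$. By (3.9), the two conditions on $N$ fail with probability $O(\delta)$.

Finally, Lemma 2.1, (3.10) and (3.11) give

$$\mathbf E_k\|\Xi_{k+1}-\Xi_k\|\le2\delta\|U_k\|+O(\delta\rho).$$

The sum in the abort rule therefore has expectation $O(\delta\rho J)=O(\delta^4J\sqrt K)$, and an abort has probability $O(\delta^4)$. So the conditional probability of success is at least $1/4$. □

**Lemma 3.5.** *A trial, including the test for admissibility, costs $O^*(c(K)+Kn^\omega+\bar m^2K^{3/2})$ operations.*

*Proof.* The products $\bar A_i\Omega_k$ are computed together in $O^*(c(K))$ operations. Given them, $U_k\Omega_k$ and $3n$ entries of $U_k$ cost $O^*(\bar mn)$. Computing $z_k$ costs $O(m^2)$. The powers are found by repeated squaring, and $\phi$ needs one inversion, at cost $O^*(n^\omega)$.

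Intervals $(k',k]$ of equal length are disjoint, and there are at most $\ell$ lengths. By the abort rule, the norms of all queries sum to at most $\ell J\sqrt K$. Lemma 3.3 bounds their total cost by $O^*(Kn^\omega+\bar m^2K^{3/2})$.

The vector $h_0$, the matrices $U=P_S+Z-\mathcal A^*z$ and $N$, and the final test cost $O^*(\bar mn^2)$. □

### 3.4 Complexity bounds

Put

$$\bar c(K)=\max_{K\le r\le n}\sqrt{K/r}\;c(r).$$

**Lemma 3.6.** *Frames satisfying (3.1) can be maintained at an initial cost $O^*(c(n))$ and an amortized cost $O^*(\bar c(K))$ per inner iteration.*

*Proof.* Number all inner iterations $j=0,1,\dots$, and let $W_j$ be their scalings. A $\mu$-update does not change the scaling, so $\operatorname{dist}(W_j,W_{j+1})\le\sqrt K$ by Lemma 3.2. Let $L=\lceil\log_22n\rceil$ and $\gamma=\delta^2/L$. Let $\nu(j)\le L$ be the number of ones in the binary expansion of $j\bmod2^L$. We maintain

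$$\|\log(G_j^{-1}W_jG_j^{-T})\|_2\le\nu(j)\gamma .$$

If $2^L$ divides $j$, compute the frame of $G_j=W_j^{1/2}$ from scratch.

Otherwise write $j-j'=2^k$, and note that $\nu(j')=\nu(j)-1$. By the minimax principle, the ordered eigenvalues of $\hat W=G_{j'}^{-1}W_jG_{j'}^{-T}$ agree with those of $W_{j'}^{-1}W_j$ up to factors $e^{\pm\nu(j')\gamma}$. Since $\operatorname{dist}(W_{j'},W_j)\le2^k\sqrt K$, at most $4^kK/\gamma^2$ eigenvalues $\lambda$ of $\hat W$ satisfy $|\log\lambda|>\nu(j)\gamma$. Let $M$ act as $\sqrt\lambda$ on the corresponding eigenvectors and as the identity on the others. Then $G_j=G_{j'}M$ has the required property.

By Lemma 2.4, this frame is obtained from the stored frame $j'$ at cost $O^*(c(\min\{4^kK,n\}))=O^*(2^k\bar c(K))$. Each of the $L$ values of $k$ occurs at most once in $2^k$ iterations. A computation from scratch costs $O^*(\sqrt{n/K}\,\bar c(K))$ and occurs once in $2^L\ge n$ iterations. □

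**Theorem 3.7.** *Fix $\theta\in(0,1)$. Let $K\in[1,n]$, let $(X^0,y^0,S^0)$ be strictly feasible, let $0<\epsilon<X^0\bullet S^0$, and put*

$$\mathcal L=\Big(\frac{X^0\bullet S^0}{n\lambda_{\min}(X^0S^0)}\Big)^{1/2}+\log\frac{X^0\bullet S^0}\epsilon .$$

*With probability one, the algorithm returns a strictly feasible triple with $X\bullet S\le\epsilon$ after $O(\sqrt{n/K}\,\mathcal L)$ inner iterations. In the model of Section 2.4, its expected number of operations is*

$$\sqrt{n/K}\;\mathcal L\cdot O^*\big(\bar m^2K^{3/2}+Kn^\omega+\bar c(K)\big).$$

*Proof.* The initial $\mu$ satisfies $n\mu\le X^0\bullet S^0$. After $k$ outer iterations the gap is therefore at most $100(1-\theta)^kX^0\bullet S^0$. So there are $O(1+\log(X^0\bullet S^0/\epsilon))$ outer iterations.

By Lemma 3.2, an inner loop that starts with the value $g$ has at most $8\sqrt g/\rho$ iterations. The first loop starts with $g=X^0\bullet S^0/((1-\theta)\lambda_{\min}(X^0S^0))$, and every later loop starts with $g\le100n/(1-\theta)$. This proves the iteration bound.

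By Lemma 3.4, an iteration needs at most eight trials in expectation. The operation count follows from Lemmas 3.5 and 3.6, since $c(K)\le\bar c(K)$ and $c(n)\le\sqrt{n/K}\,\bar c(K)$. □

Theorem 3.7 does not depend on particular values of the multiplication exponents. We now insert the values on which [19] is based. They are collected in [19, Fact 2.1] from manuscripts of 2026:

$$\omega\le\tfrac94,\qquad\omega(1,1,\tfrac12)=2,\qquad\omega(2,1,\tfrac23)=3,\qquad\omega(2,1,1)\le\tfrac{25}8. \tag{3.13}$$

**Corollary 3.8.** *Fix $\theta\in(0,1)$, and let $0<\epsilon\le1$. As in [21], assume a strictly feasible starting point whose scaled matrix $V^0$ at $\mu=1$ satisfies $\mathbf{Tr}\,\psi(V^0)\le\tau=O(n)$. With $K=(n^2/\bar m)^{2/3}$, the algorithm needs*

$$O\Big(\bar m^{1/3}n^{-1/6}\log\frac n\epsilon\Big)$$

*inner iterations. Under (3.13), its expected number of operations is*

$$O^*\Big(\bar m^{4/3}n^{11/6}\log\frac n\epsilon\Big).$$

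*For $m=O(n)$ these bounds are $O(n^{1/6}\log(n/\epsilon))$ and $O^*(n^{19/6}\log(n/\epsilon))$.*

*Proof.* Let $v_i$ be the eigenvalues of $V^0$. Since $v_i^2\le e^{v_i}\le\psi(v_i)+2e$, the initial gap is $O(n)$. Since $\psi\ge0$, we also have $e^{1/v_i}\le\tau+2e$, so $1/v_i=O(\log n)$. Hence $\mathcal L=O(\log(n/\epsilon))$. Moreover $1\le K\le n^{2/3}$ and $\sqrt{n/K}=\bar m^{1/3}n^{-1/6}$.

It remains to show that the last factor in Theorem 3.7 is $O^*(\bar mn^2)$. We have $\bar m^2K^{3/2}=\bar mn^2$ and $Kn^\omega\le n^{35/12}$. For $K\le r\le n$, convexity and (3.13) give

$$\mathcal T(n^2,n,r)=O^*\big(n^3\max\{1,(r/n^{2/3})^{3/8}\}\big)=O^*\big(n^3\sqrt{r/K}\big).$$

Since $\sqrt{\bar m}\le nr\le\bar m^2$, they also give

$$\mathcal T(\bar m,\bar m,nr)=\begin{cases}O^*(\bar m^{7/4}(nr)^{1/2}),&nr\le\bar m,\\O^*(\bar m^{11/8}(nr)^{7/8}),&nr\ge\bar m.\end{cases}$$

After multiplication by $\sqrt{K/r}$, these two expressions are at most $\bar m^{17/12}n^{7/6}$ and $\bar m^{25/24}n^{23/12}$, respectively. Both are at most $\bar mn^2$, because $\bar m\le n^2$. Thus $\bar c(K)=O^*(\bar mn^2)$. □

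## 4 Comparison of Complexity Bounds

Table 1 lists the exponent of $n$ in the total cost for dense problems with $m=\Theta(n^a)$. All rows use (3.13) and omit logarithmic factors. Decimals are rounded up.

Table 1: Exponents of the total cost.

| $a$ | $1$ | $5/4$ | $3/2$ | $8/5$ | $9/5$ | $2$ |
|---|---|---|---|---|---|---|
| Jiang et al. [8] | 3.5 | 3.75 | 4 | 4.1 | 4.55 | 5 |
| Song and Zhang [19] | 3.25 | 3.563 | 3.875 | 4.1 | 4.3 | 4.5 |
| Corollary 3.8 | **3.167** | **3.5** | **3.834** | **3.967** | **4.234** | 4.5 |

The best exponents reported in [19] are $a+\frac94$ on $[\frac12,1]$, $\frac54a+2$ on $[1,\frac32]$, $\frac94a+\frac12$ on $[\frac32,\frac85]$, and $a+\frac52$ on $[\frac85,2]$. Our exponent $\frac43\max\{a,1\}+\frac{11}6$ is strictly smaller for $\frac{11}{12}<a<2$. We claim no improvement in running time outside this range or for sparse data.

**Remark 4.1.** The bounds in [19] include initialization. In our setting a starting point is supplied by the usual big-$M$ construction [10]. Suppose that there is an optimal pair with zero gap and $\mathbf{Tr}X^*,\mathbf{Tr}S^*\le\Gamma$, where $\Gamma$ is known. Put $\beta=2(1+\Gamma+\sqrt n\|C\|)$, and minimize $C\bullet X+\beta^2x_1$ over $X\succeq0$ and $x_1,x_2\ge0$, subject to

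$$A_i\bullet X+(b_i-\beta\mathbf{Tr}A_i)x_1=b_i,\qquad(\beta I-C)\bullet(X-\beta I)+x_2=\beta^2 .$$

This problem has order $n+2$ and $m+1$ constraints. The point $(\beta I,1,\beta^2)$ with dual slack $(\beta I,\beta^2,1)$ is central, so $\mathcal L=O(\log(n\beta/\epsilon))$. The original optimal pair extends to an optimal pair with $x_1=s_2=0$ and $x_2,s_1\ge1$. A gap of at most $\epsilon$ therefore forces the artificial variables to satisfy $x_1+s_2\le\epsilon$, and $C\bullet X$ exceeds the optimal value by at most $\epsilon$.

## 5 Concluding Remarks

For $m=O(n)$, and from the starting points allowed in [21], we have reduced the number of inner iterations of a large-update method from $O(n\log(n/\epsilon))$ to $O(n^{1/6}\log(n/\epsilon))$. Under (3.13), an iteration costs about as much as reading $n$ dense constraint matrices, and the total exponent falls from $13/4$ to $19/6$.

The result is asymptotic. The constants are large, fast matrix multiplication is essential, and we have not studied rounding errors or run numerical experiments. It remains open whether the same exponent can be reached without randomization.
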